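# A Robust Algorithm for Quantum Min 2CNF Deletion

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the quantum version of MIN 2CNF DELETION: minimize the energy of a sum of positive semidefinite two-qubit terms. Let $W$ be the sum of their norms. We prove that if the ground energy is at most $\varepsilon W$, then some tensor product of one- and two-qubit states has energy at most $\delta W$, where $\delta=2^{-\Omega(\sqrt{\log(1/\varepsilon)})}$. A classical randomized algorithm finds such a state in time polynomial in the input size and $1/\delta$. The bound is independent of the number of qubits, the interaction graph and the weights.

We also prove that this rate is optimal, up to the constant in the exponent, for products of states on boundedly many qubits.

**Keywords:** Min 2CNF Deletion, Quantum 2SAT, robust satisfiability, product states

## 1. INTRODUCTION

This paper shows that almost satisfiable instances of Quantum 2SAT can be almost satisfied by a classical algorithm.

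DEFINITION 1 (QUANTUM MIN 2CNF DELETION). *The input is a Hamiltonian $H=\sum_{\{u,v\}}h_{uv}$ on $n\ge2$ qubits, where $h_{uv}\succeq0$ acts on the qubits $u$ and $v$. Its weight is $W=\sum\|h_{uv}\|$. The task is to minimize the energy $\langle\psi|H|\psi\rangle$ over unit vectors $\psi$.*

Diagonal terms give MIN 2CNF DELETION. Agarwal, Charikar, Makarychev and Makarychev [1] gave an $O(\sqrt{\log n})$-approximation for it, and pointed out that it is the hardest Boolean Min CSP with nontrivial approximation guarantees. The problem also has *robust* algorithms, whose guarantees do not involve $n$. If an $\varepsilon$ fraction of the clauses must be violated, Zwick's algorithm [20] violates an $O(\varepsilon^{1/3})$ fraction, and that of Charikar, Makarychev and Makarychev [10] an $O(\sqrt\varepsilon)$ fraction. Robust algorithms for other finite-domain CSPs were given in [4, 13].

The quantum problem is QMA-complete at inverse polynomial precision [17]. Bravyi [8] showed that the case of energy zero, Quantum 2SAT, is in P. In that case some product of one- and two-qubit states is optimal [11]. The exact algorithms [3, 5, 8] propagate values along paths, which can amplify a small error exponentially.

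Near energy zero much less was known. Algorithms for the maximization version [16, 19] may lose a constant fraction of $W$. The product-state bounds of Brandão and Harrow [7] need assumptions such as large degree. A variational method for almost frustration-free systems was proposed in [6]. To our knowledge, no guarantee that tends to zero with $\varepsilon$, uniformly in $n$, was known on general graphs.

We prove such a guarantee and determine its rate. Ground energy $\varepsilon W$ leads to a product of one- and two-qubit states with energy $2^{-\Omega(\sqrt{\log(1/\varepsilon)})}W$. Products of bounded blocks cannot achieve a better rate. In particular they achieve neither the polynomial loss of [10, 20] nor a polylogarithmic ratio as in [1]. The restriction to pairs of qubits is needed: with three qubits per term, or two qutrits, deciding whether the energy is zero is NP-hard.

Section 2 states the results and outlines the proof. Section 3 introduces *frames*, the main tool. Section 4 proves that a good state exists, and Section 5 finds one by semidefinite programming. Section 6 gives the lower bound.

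## 2. APPROXIMATING QUANTUM MIN 2CNF DELETION

THEOREM 2.1. *There are an absolute constant $C$ and a classical randomized algorithm with the following property. Given $H$ and $\delta\in(0,1/2]$, it runs in time polynomial in the input size and $1/\delta$. If*
$$\lambda_{\min}(H)\le\delta^{C\log(1/\delta)}\,W,$$
*then with probability at least $2/3$ it outputs a product of one- and two-qubit states with energy at most $\delta W$.*

REMARK 2.1. *The energy of the output is easy to compute. So for every constant $\delta>0$ there is a constant $\varepsilon>0$ such that $\lambda_{\min}\le\varepsilon W$ can be distinguished from $\lambda_{\min}>\delta W$ in randomized polynomial time. Unless NP $\subseteq$ BPP, there is therefore no quantum PCP theorem with two-qubit tests, a fixed soundness gap, and completeness arbitrarily close to one.*

We first rewrite the instance. For $x,y\in\mathbb C^2$ put $[x,y]=x_0y_1-x_1y_0$. A $2\times2$ matrix $T$ *from $u$ to $v$*, where $u\ne v$, defines the functional $B_T(x\otimes y)=[Tx,y]$ on these two qubits. Every functional has this form. The adjugate $T^\sharp$ satisfies $[Tx,y]=[x,T^\sharp y]$, so $T^\sharp$ from $v$ to $u$ defines the same functional up to sign.

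A *constraint* is such a matrix with operator norm $1$. Diagonalizing the terms gives $H=\sum_Tw_TB_T^\dagger B_T$ with $W/2\le\sum w_T\le4W$. We rescale so that $\sum w_T=1$.

DEFINITION 2. *A* labeling *gives each qubit a label, which is either a unit vector in $\mathbb C^2$ or the name of another qubit. Put $P_a=aa^\dagger$ if $a$ is a vector and $P_a=I$ if $a$ is a name. A pair $\{u,v\}$ with labels $a,b$ costs $\lambda_{\min}(h_{uv})$ if $u$ and $v$ name each other, and $\operatorname{tr}(h_{uv}(P_a\otimes P_b))$ otherwise. The cost of the labeling is the sum over pairs.*

A labeling yields a state whose energy is at most its cost. Qubits that name each other get a ground state of their term, qubits with vector labels get these vectors, and the rest get arbitrary vectors. So Theorem 2.1 follows from the next two theorems, applied with suitable constant powers of $\delta$. From now on $\delta$ is smaller than a suitable absolute constant, and all implied constants are absolute.

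THEOREM 2.2. *There is a constant $C$ such that if $\lambda_{\min}(H)\le\delta^{C\log(1/\delta)}$, then some labeling costs $O(\sqrt\delta)$.*

THEOREM 2.3. *If some labeling costs at most $\delta^{2004}$, then a labeling of expected cost $O(\sqrt\delta)$ can be found in time polynomial in the input size and $1/\delta$.*

Here is the idea. Both proofs change coordinates at each qubit by a matrix in $SL_2(\mathbb C)$, so that almost every constraint becomes either negligible or nearly unitary. The nearly unitary constraints are then satisfied by correlated random vectors.

For Theorem 2.2 we measure a few qubits of a ground state. Afterwards most qubits are correlated with only $\mathrm{poly}(1/\delta)$ others, so it suffices to propagate values along walks of length $\mathrm{poly}(1/\delta)$. We analyze a walk by bisection. Each of the $O(\log(1/\delta))$ levels loses a factor $\mathrm{poly}(1/\delta)$, which explains the rate. For Theorem 2.3 the coordinates come from an SDP solution.

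## 3. TECHNICAL TOOLS

### 3.1 Errors

Fix a state $\varphi$ with reduced density matrices $\rho_v$ and $\rho_{uv}$. Put $\operatorname{err}(T)=\|B_T\varphi\|$. For $x\in\mathbb C^2$, let $e_v(x)$ be the norm of the vector obtained by applying $[x,\cdot\,]$ to qubit $v$ of $\varphi$. The minimum of $e_v$ over unit vectors is $\eta_v=\sqrt{\lambda_{\min}(\rho_v)}$. It is attained at a top eigenvector $t_v$ of $\rho_v$.

Part (a) below is a quantitative form of Bravyi's transitivity rule [8].

LEMMA 3.1.

*(a) If $S$ goes from $u$ to $v$ and $T$ from $v$ to $w\ne u$, then $\operatorname{err}(TS)\le\|T\|\operatorname{err}(S)+\|S\|\operatorname{err}(T)$.*

*(b) If $T$ goes from $u$ to $v$, then $e_v(Tx)\le\|x\|\operatorname{err}(T)+\|T\|e_u(x)$.*

*(c) $|[x,x']|\,\|\varphi\|\le\|x'\|e_v(x)+\|x\|e_v(x')$, even if $\varphi$ is not normalized.*

*(d) Suppose the second largest eigenvalue of $\rho_{uv}$ is at least $\lambda^2$. If $S_1,S_2,S_3$ go from $u$ to $v$ and have norm at most $1$ and error at most $\tau$, then $\operatorname{err}(S_1S_2^\sharp S_3)=O(\tau/\lambda)$.*

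PROOF. All $a,y,b\in\mathbb C^2$ satisfy $[a,b]y=[a,y]b+[y,b]a$. With $a=Sx$ and $b=T^\sharp z$ this becomes
$$[TSx,z]\,y=[Sx,y]\,T^\sharp z+[Ty,z]\,Sx.$$
Both sides are linear in $x\otimes y\otimes z$. Applying them to $\varphi$ gives (a). Taking $a$ to be the fixed vector $x$ gives (b), and fixing both $a$ and $b$ gives (c).

For (d), let $P$ be the two-dimensional space of matrices whose functionals vanish on the top two eigenvectors of $\rho_{uv}$. Each $S_i$ is within $\tau/\lambda$ of $P$. Put $c_{ij}=\frac12\operatorname{tr}(S_iS_j^\sharp)$. The trilinear expression
$$S_1S_2^\sharp S_3-c_{12}S_3+c_{13}S_2-c_{23}S_1$$
vanishes when $S_1=S_2$ or $S_2=S_3$. It is therefore alternating and vanishes on $P^3$. Hence its norm is $O(\tau/\lambda)$, which proves (d). □

### 3.2 Frames

A *point* is a nonzero vector of $\mathbb C^2$ up to scaling. We represent points by unit vectors and use the metric $d(x,y)=|[x,y]|$, which is half the distance between their Bloch vectors. An invertible matrix $M$ stretches $d$ by at most $\operatorname{cond}(M)=\|M\|\|M^{-1}\|$. Put
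$$R=\delta^{-2},\qquad\nu=\delta^2,\qquad E_t=\operatorname{diag}(e^{-t},e^t).$$

DEFINITION 3. *A* frame *is a matrix $A\in SL_2(\mathbb C)$ with $\|A\|\le R$. The* coordinates *of a point $x$ in $A$ are $y=A^{-1}x/\|A^{-1}x\|$.*

Note that $\|A^{-1}\|=\|A\|$. Let $T$ be a constraint from $v$ to $v'$, and let $A,A'$ be frames at its ends. Put $\hat T=A'^{-1}TA$, so that $[TAy,A'y']=[\hat Ty,y']$. When analyzing one constraint, we multiply the frames on the right by elements of $SU(2)$, and $T$ by a phase, so that
$$\hat T=\sigma\operatorname{diag}(1,q),\qquad\sigma>0,\quad0\le q\le1.$$
Reversing the constraint exchanges the two coordinates.

DEFINITION 4. *The constraint is* slack *if $\sigma\le\delta\|A\|\|A'\|$. It is* balanced *if it is not slack and $q\ge e^{-\nu}$.*

LEMMA 3.2.

*(a) Let $y,y'$ be random points, not necessarily independent, each with density $O(1)$ with respect to the uniform distribution. If $T$ is slack, the labels $Ay$ and $A'y'$, normalized, cost $O(\sqrt\delta\,w_T)$ on $T$ in expectation.*

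*(b) If $T$ is not slack, then $AE_t$ and $A'E_{-t}$ are frames for $0\le t\le1/2$.*

*(c) If $T$ is balanced, then $\|A\|\|A'\|\le2/\delta$ and $\operatorname{cond}(T)\le8\delta^{-2}$.*

PROOF. (a) With probability $1-O(\sqrt\delta)$ we have $\|Ay\|\ge\delta^{1/4}\|A\|$, and likewise for $y'$. The normalized labels then satisfy $|[Tx,x']|\le\sqrt\delta$.

(b) The claim for $A$ is clear if $\|A\|\le R/2$. Otherwise let $e_0,e_1$ be the standard basis. From $A\hat T^\sharp=T^\sharp A'$ and $\hat T^\sharp e_1=\sigma e_1$ we get
$$\|Ae_1\|\le\|A'\|/\sigma\le1/(\delta\|A\|)\le2\delta.$$
So $\|AE_t\|_F^2=e^{-2t}\|Ae_0\|^2+e^{2t}\|Ae_1\|^2$ decreases on $[0,1/2]$. In $SL_2$ the operator norm is an increasing function of the Frobenius norm. The claim for $A'$ is symmetric.

(c) Since $\sigma^2q=|\det T|\le1$, we have $\sigma\le2$. Now use non-slackness and $\operatorname{cond}(A)=\|A\|^2$. □

## 4. FROM A GROUND STATE TO A LABELING

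This section proves Theorem 2.2. The construction need not be efficient. We use the parameters
$$\kappa=\delta^{100},\quad\eta=\kappa^4,\quad K=\eta^{-9},\quad L=\lceil K^2\rceil,\quad\Lambda=\delta^{-C_0\log(1/\delta)},$$
$$\tau_2=\eta^7,\qquad\tau_1=\tau_2/\Lambda,\qquad\tau_0=\kappa\tau_1/\Lambda.$$
The constant $C_0$ is fixed in Lemma 4.3. Choose $C$ so that the hypothesis gives $\lambda_{\min}(H)\le\delta\tau_0^2$.

We will *discard* constraints of expected total weight $O(\delta)$. Each contributes at most $2w_T$ to the cost, whatever the labels are.

### 4.1 Measuring

Choose $\alpha\in[0,\delta]$ uniformly. Measure each qubit of a ground state independently with probability $\alpha$, in a random Pauli basis. Let $\varphi$ be the resulting state of the other qubits. The notation of Section 3.1 now refers to $\varphi$.

Call $u$ and $v$ *partners* if $\|\rho_{uv}-\rho_u\otimes\rho_v\|\ge\eta^4/2$. The next lemma is a standard conditioning argument [7, 18].

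LEMMA 4.1. *An unmeasured qubit has $O(\eta^{-8}/\delta)$ partners in expectation.*

PROOF. Fix $v$. Let $M_u$ be the basis and outcome at $u$, and let $S\not\ni v$ be the measured set. The mutual information $f(\alpha)=\mathbb E_S\,I(v:M_S)$ lies in $[0,1]$, because $v$ is one qubit and $M_S$ is classical. Differentiation and the chain rule give
$$f'(\alpha)\ge\mathbb E_S\sum_{u\notin S\cup\{v\}}I(v:M_u\mid M_S).$$
So the right side averages at most $1/\delta$ over $\alpha$. The Pauli measurements determine a one-qubit operator. By Pinsker's inequality, a partner $u$ therefore has $I(v:M_u)=\Omega(\eta^8)$ in $\varphi$. □

Remove the measured qubits and the qubits with more than $K$ partners. Give them arbitrary vector labels and discard their constraints. Also discard every constraint with error above $\tau_0$. The measurement commutes with the constraints between unmeasured qubits, so their expected energy is at most $\delta\tau_0^2$. By Markov's inequality, the expected discarded weight is $O(\delta)$.

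We divide the remaining qubits into three classes.

- A *dimer* is a pair $\{u,v\}$ such that $\max(\eta_u,\eta_v)\ge\eta$ and the second largest eigenvalue of $\rho_{uv}$ is below $\eta^6$. Its members name each other.
- A qubit $v$ outside the dimers is *frozen* if $\eta_v<\eta$. It gets the label $t_v$.
- All other qubits are *free*. A free qubit $v$ is a *source* if $\eta_v\le2\eta/\delta$.

LEMMA 4.2. *Dimers are disjoint. Suppose the free qubits get vector labels, and each source $v$ gets a label within $\delta$ of $t_v$. Then the remaining constraints with a non-free end cost $O(\delta^2)$ per unit of weight.*

PROOF. For a dimer $\{u,v\}$, the state $\varphi$ is within $O(\eta^3)$ of a product $\chi\otimes\varphi'$, where $\chi$ is a state of the dimer. Both Schmidt coefficients of $\chi$ are at least $\eta/2$. For a third qubit $w$, the matrix $\rho_{uw}$ is within $O(\eta^3)$ of $\rho_u\otimes\rho_w$, whose second eigenvalue is $\Omega(\eta^2)$. So $\{u,w\}$ is not a dimer.

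Constraints inside the dimer have error $O(\eta^3)$ on $\chi$. Let $T$ be a constraint from $u$ to $w$. Expanding $\chi$ in its Schmidt basis gives $e_w(Tx)=O(\eta^2)$ for every unit $x$. Hence $\eta_w=O(\eta^2)$, so $w$ is frozen. By Lemma 3.1(c), $|[Tx,t_w]|=O(\eta^2)$ for every unit $x$.

Now let $T$ go from a frozen qubit $u$ to a frozen or free qubit $v$. Lemma 3.1(b) and (c) give
$$\|Tt_u\|\eta_v\le e_v(Tt_u)\le2\eta,\qquad|[Tt_u,t_v]|\le4\eta.$$
If $\|Tt_u\|\le\delta$, any vector label at $v$ will do. Otherwise $v$ is frozen or a source, and its label is within $\delta$ of $t_v$. □

### 4.2 Walks and Signals

A *walk* is a sequence $v_0,\dots,v_m$ of free qubits with nonzero matrices $T_j$ from $v_{j-1}$ to $v_j$. Qubits may repeat. The walk is *regular* if there are unit vectors $x_j$ with $T_jx_{j-1}$ proportional to $x_j$ and
$$\|T_j\cdots T_{i+1}x_i\|\ge\tfrac\kappa4\|T_j\cdots T_{i+1}\|>0\qquad\text{for all }i<j.$$
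The *relative error* of $T\ne0$ is $\operatorname{err}(T)/\|T\|$.

LEMMA 4.3. *Take a regular walk with distinct ends and length at most $2L$. If its matrices have relative error at most $\tau$, then their product has relative error at most $\Lambda\tau$.*

PROOF. Let the ends be $u$ and $v$, let $m\ge2$, and put $i=\lfloor m/2\rfloor$. If one of $v_{i-1},v_i,v_{i+1}$ is outside $\{u,v\}$, split the walk there and apply Lemma 3.1(a). Otherwise these three qubits alternate, so one of the two steps between them goes from $v$ to $u$. Split the walk into this step and the two walks from $u$ to $v$ around it, and apply Lemma 3.1(d) with $\lambda=\eta^3$.

By regularity, the norm of the product is at least $(\kappa/4)^3$ times the product of the norms of the pieces. So a split multiplies the relative error by $O(\kappa^{-3}\eta^{-3})$. The pieces are shorter than $m$ and have length at most $\lceil m/2\rceil+1$. The recursion has depth $O(\log L)=O(\log(1/\delta))$, which gives the claim for a suitable $C_0$. □

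If a matrix between two free qubits has relative error at most $\tau_2$, then they are partners. Indeed, $\rho_{uv}$ then has an eigenvalue at most $\tau_2^2$, whereas $\rho_u\otimes\rho_v\succeq\eta^4I$.

LEMMA 4.4. *Each free qubit $u$ has a point $a_u$ with the following property. If $S,S'$ go from $u$ to the same free qubit, and have norm at most $1$ and error at most $\tau_2$, then $|[Sa_u,S'a_u]|\le\eta$.*

PROOF. If every point has this property, we are done. Otherwise there are such matrices $T,T'$ from $u$ to some $w$, and a point $x$, with $|[T'^\sharp Tx,x]|>\eta$. Let $c$ be an eigenvalue of $T'^\sharp T$ and put $N=T'^\sharp T-cI$. Then $N$ is singular and $\|N\|>\eta$. Write $Ny=\ell(y)a$ with $\|a\|=1$. We show that $a_u=a$ works.

Let $S,S'$ go to $v$. Both $SN$ and $S'N$ have error $O(\tau_2\eta^{-3})=O(\eta^4)$. This follows from Lemma 3.1(d) if $v=w$, and from two uses of Lemma 3.1(a) otherwise. The functional of $SN$ is $\ell\otimes[Sa,\cdot\,]$. Applying $\ell$ to qubit $u$ of $\varphi$ gives a vector of norm at least $\|\ell\|\eta_u\ge\eta^2$. Lemma 3.1(c), used on this vector, yields $|[Sa,S'a]|=O(\eta^2)$. □

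We now propagate points together with their precision. For a unit vector $x$, let $x^\perp$ be a unit vector orthogonal to it, and define the disc
$$D(x,r)=\{c(x+\zeta x^\perp):c\ne0,\ |\zeta|\le r\}.$$
Suppose $x'=Sx/\|Sx\|$. Then
$$S(x+\zeta x^\perp)=(c_1+c_2\zeta)x'+c_3\zeta x'^\perp,\tag{1}$$
where $c_1=\|Sx\|$, $|c_2|\le\|S\|$ and $|c_1c_3|=|\det S|$. Hence, if $r\|S\|<\|Sx\|$,
$$S\,D(x,r)\subseteq D(x',r')\quad\text{for}\quad r'=\frac{r\,|\det S|}{\|Sx\|\,(\|Sx\|-r\|S\|)}.\tag{2}$$

DEFINITION 5. *A* link *is a matrix between free qubits with relative error at most $\tau_1$. A* trajectory *is a walk of links of length at most $2L$, possibly zero, together with points $x_j$ and radii $r_j\in[\kappa,1]$. We require that $T_jx_{j-1}$ be proportional to $x_j$ and that*
$$T_jD(x_{j-1},r_{j-1})\subseteq D(x_j,r_j).$$
*Number the free qubits $1,2,\dots$.* Signal $u$ *consists of the trajectories that start at $u$ with the point $a_u$.* Signal $0$ *consists of those that start at a source $v$ with the point $t_v$.*

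Every trajectory is regular. Indeed, $S=T_j\cdots T_{i+1}$ maps $D(x_i,\kappa)$ into $D(x_j,1)$. In (1) this forces $|c_2|\le c_1/\kappa$ and $|c_3|\le2c_1/\kappa$, so $\|S\|\le4c_1/\kappa$. By Lemma 4.3, the product along a trajectory with distinct ends has relative error at most $\tau_2$. So at most $K+2$ signals reach any qubit.

LEMMA 4.5. *If two trajectories of one signal end at the same qubit $v$, then their final points are within distance $\kappa$.*

PROOF. Scale all products to norm $1$. For signal $u\ne v$, Lemma 4.4 and regularity bound the distance by $16\eta/\kappa^2$.

For signal $v$, take a trajectory of positive length. Let $T$ be its last link and $S$ the product of the others. Then $|[TSa_v,a_v]|=|[Sa_v,T^\sharp a_v]|\le\eta$, so its final point is within $16\eta/\kappa^2$ of $a_v$.

For signal $0$, apply Lemma 3.1(b) once if the ends are distinct. If they coincide, apply it twice, treating the last link separately. The final point $x$ satisfies $e_v(x)=O(\eta/(\delta\kappa^2))$, and Lemma 3.1(c) finishes the proof. □

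If signal $s$ reaches $v$, fix the final point $x_{sv}$ of one of its trajectories to $v$. Let $r_{sv}(m)$ be the infimum of the final radii of such trajectories of length at most $m$. Put $r_{sv}(m)=1$ if there are none.

Choose $m\in\{1,\dots,L\}$ uniformly and write $r_{sv}=r_{sv}(m)$. Call $v$ *stable* if
$$r_{sv}(m+2)\ge(1-\nu^4)\,r_{sv}\qquad\text{for all }s.$$
Each of the at most $K+2$ relevant sequences is nonincreasing and lies in $[\kappa,1]$. So $v$ is unstable with probability $O(K\nu^{-4}\log(1/\kappa)/L)\le\delta$. Discard the constraints at unstable qubits, leaving the signals unchanged.

### 4.3 Choosing Frames

The *size* of signal $s$ in a frame $A$ at $v$ is $r_{sv}/\|A^{-1}x_{sv}\|^2$. To first order, this is the radius of its disc in the coordinates of $A$. The signal is *active* if it reaches $v$ and its size is below $\kappa R^4$. Thus:

- if $r_{sv}<\kappa R^2$, the signal is active in every frame;
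- if the signal is active in some frame, then $r_{sv}<\kappa R^6$.

In particular, signal $v$ is always active at $v$.

Choose the frame $A_v$ so that the least index $s(v)$ of an active signal is as large as possible. Among these frames, which form a compact set, minimize $\|A^{-1}x_{s(v)v}\|$.

LEMMA 4.6. *Every remaining constraint between free qubits is slack or balanced.*

PROOF. Suppose that $T$, from $v$ to $v'$, is neither. Write $A=A_v$, $A'=A_{v'}$ and $z=e^{\nu/2}$, so that $1/q\ge z^2$. By Lemma 3.2(b), $\tilde A=AE_{\nu/4}$ and $\tilde A'=A'E_{-\nu/4}$ are frames.

For a signal $s$ that reaches $v$, let $y$ be the coordinates of $x=x_{sv}$ in $A$. Put $p=|y_0|^2$ and $J(b)=pb+(1-p)/b$. Passing from $A$ to $\tilde A$ multiplies $\|A^{-1}x\|^2$ by $J(z)$. The inequality $J(z)\ge1$ is equivalent to $p/(1-p)\ge1/z$. When it holds, $J$ is increasing on $[z,\infty)$. Since $J(z^2)=(z+1/z)J(z)-1$, we obtain
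$$J(z)\ge1\quad\Longrightarrow\quad p\ge\tfrac14\ \text{ and }\ J(1/q)\ge(1+\nu^2/4)J(z).\tag{3}$$

*Claim. Suppose $J(z)\ge1$ and $s$ is active in $\tilde A$. Then $s$ is active in $A'$, and the coordinates of $x_{sv'}$ in $A'$ are within $O(\nu^4)$ of the point $\hat Ty$.*

Since $p\ge1/4$, we have $\|Tx\|\ge\sigma/(2\|A\|\|A'\|)\ge\delta/2$. Take a trajectory of $s$ to $v$ of length at most $m$ and final radius at most $(1+\nu^4)r_{sv}\le2\kappa R^6$. Its final point is within $\kappa$ of $x$. Extend it by $T$. By (2) and the stability of $v'$,
$$r_{sv'}\le(1+O(\nu^4))\max\bigl(\kappa,\ r_{sv}|\det T|/\|Tx\|^2\bigr).$$
By Lemma 4.5, $x_{sv'}$ is within $O(\kappa\delta^{-2})$ of the point $Tx$. This gives the statement about coordinates.

If the maximum equals $\kappa$, then $s$ is active in every frame at $v'$. Otherwise its size in $A'$ is at most $1+O(\nu^4)$ times
$$\frac{r_{sv}|\det T|}{\|A'^{-1}Tx\|^2}=\frac{r_{sv}}{\|A^{-1}x\|^2}\cdot\frac q{p+q^2(1-p)}=\frac{r_{sv}}{\|A^{-1}x\|^2J(1/q)}.$$
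By (3), this size is less than its size in $\tilde A$. The claim follows.

A signal that is inactive in $A$ and active in $\tilde A$ has $J(z)>1$, so it is active in $A'$. Consequently, a signal inactive in both $A$ and $A'$ is inactive in $\tilde A$. By symmetry it is also inactive in $\tilde A'$.

We may assume that $s=s(v)\le s(v')$. All signals before $s$ are then inactive in all four frames. The minimality of $A$ gives $J(z)\ge1$ for $s$, so $s$ is active in $\tilde A$. By the claim it is active in $A'$, and hence $s(v')=s$.

Let $p'=|y'_0|^2$, where $y'$ are the coordinates of $x_{sv'}$ in $A'$. Since $p/(q^2(1-p))\ge z^3$, the claim gives $p'\ge z^3/(1+z^3)-O(\nu^4)$. But the minimality of $A'$, compared with $\tilde A'$, gives $p'\le z/(1+z)$. The two fractions differ by $\Omega(\nu)$, a contradiction. □

Consider a walk of at most $4/\nu$ balanced constraints, each traversed in either direction. Written in the frames, its product has condition number $O(1)$. By Lemma 3.2(c), the product itself has condition number $O(\delta^{-4})$. The same holds for its subwalks, so the walk is regular. If its ends are distinct, the product has relative error at most $\Lambda\tau_0=\kappa\tau_1$.

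LEMMA 4.7. *Let $M$ be the product along a closed walk of at most $3/\nu$ balanced constraints. Then $d(Mx,x)=O(\delta^3)$ for every point $x$.*

PROOF. Let the walk start at $v$ with the constraint $T$. Put $A=A_v$ and $s=s(v)$. Recall that $\|A\|\le2/\delta$.

We first find two signals with distant points. Rotate the frame so that $x_{sv}$ has coordinates $e_1$. For small $t>0$, the matrix $AE_t$ is a frame with a smaller value of $\|A^{-1}x_{sv}\|$. Hence some signal $s'<s$ is active in $AE_t$, although it is inactive in $A$. Therefore
$$\kappa R^2\le r_{s'v}\le\kappa R^6.\tag{4}$$
As in (3), the coordinates of $x_{s'v}$ in $A$ have $p\ge1/4$. They are thus at distance at least $1/2$ from $e_1$.

Take trajectories of $s$ and $s'$ to $v$ of length at most $m$ and final radius at most $2\kappa R^6$. Let $x,x'$ be their final points, and $y,y'$ the coordinates of these points. Then $d(y,y')\ge1/3$. By (2), both trajectories can be extended by the links $TM$ and $T^\sharp$. So Lemma 4.5 shows that $M$ moves $x$ and $x'$ by at most $\kappa$.

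Scale $M$ so that $\hat M=A^{-1}MA$ has norm $1$. In the basis $y,y'$, the off-diagonal entries of $\hat M$ are $O(\kappa\delta^{-2})$. Let $c,c'$ be its diagonal entries. If $|c-c'|\le\delta^5$, then $\hat M=cI+O(\delta^5)$, and the lemma follows from $\operatorname{cond}(A)=O(\delta^{-2})$.

Suppose instead that $|c-c'|>\delta^5$, and put $S=T(M-cI)$. Then
$$\|S\|=O(\delta^{-2}),\quad\|Sx'\|=\Omega(\delta^9),\quad|\det S|=O(\kappa^2\delta^{-4}),\quad\operatorname{err}(S)=O(\kappa\tau_1\delta^{-2}).$$
So $S$ is a link. By (2), it extends the trajectory of $s'$ with radius $\kappa$. Extending further by $T^\sharp$ returns to $v$ with radius $O(\kappa\delta^{-2})$. Hence $r_{s'v}(m+2)=O(\kappa\delta^{-2})$. Since $R^2=\delta^{-4}$, this contradicts (4) and the stability of $v$. □

### 4.4 Partitioning

Form the graph of balanced constraints on the free qubits, and put $\Delta=\lfloor1/\nu\rfloor$. Qubits within distance $\Delta+1$ are partners, so balls of this radius have at most $K+1$ vertices.

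We use the random partition of [9], as analyzed in [15]. It assigns each vertex a center within distance $\Delta$. If all balls of radius $\Delta+1$ have at most $K+1$ vertices, the ends of any edge get different centers with probability $O(\log K/\Delta)$. Here this is at most $\delta$. Discard the balanced constraints whose ends get different centers.

For each center $c$, choose a uniformly random point $y_c$. If $v$ has center $c$, transport $A_cy_c$ to $v$ along a shortest path of balanced constraints. The resulting point $x_v$ is the label of $v$.

ANALYSIS. A remaining balanced constraint and the two paths from its center form a closed walk of length at most $2\Delta+1$. By Lemma 4.7, the constraint costs $O(\delta^6)$ per unit of weight.

The coordinates $y_v$ of $x_v$ are the image of $y_c$ under a matrix of condition number $O(1)$, so they have density $O(1)$. Lemma 3.2(a) therefore covers the slack constraints.

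Finally, let $v$ be a source. Signal $0$ is active in every frame at $v$, so $\|A_v^{-1}x_{0v}\|=1/R$ and $\|A_v\|=R$. With probability $1-O(\sqrt\delta)$,
$$d(x_v,t_v)\le\kappa+\frac{|[y_v,A_v^{-1}x_{0v}]|}{\|A_vy_v\|}\le\kappa+\delta^{-1/4}R^{-2}\le\delta.$$
The proof of Lemma 4.2 treats each constraint separately, so it covers all the other constraints. The expected cost is $O(\sqrt\delta)$, which proves Theorem 2.2. □

## 5. FINDING A LABELING

We now prove Theorem 2.3. Put $\varepsilon=\delta^{2004}$ and restrict the vector labels to an $\varepsilon$-net $\mathcal N$ of size $O(\varepsilon^{-2})$. The optimum remains $O(\varepsilon)$. Let $c_{uv}(a,b)$ be the cost in Definition 2. We solve the following SDP to additive accuracy $\varepsilon$:

$$\begin{aligned}
\min\ &\sum_{\{u,v\}}\sum_{a,b}c_{uv}(a,b)\langle z_{ua},z_{vb}\rangle\\
\text{s.t. }&\textstyle\sum_az_{va}=z_0,\quad\|z_0\|=1&&\forall v\\
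&\langle z_{va},z_{vb}\rangle=0&&\forall v,\ a\ne b\\
&\langle z_{ua},z_{vb}\rangle\ge0&&\forall u,v,a,b.
\end{aligned}$$

The inner products define consistent distributions on the labels of each pair.

### 5.1 Removing Names

Match $u$ with $v$ if they name each other with probability above $1-\sqrt\varepsilon$. These pairs are disjoint. They will name each other in the output, at total cost $O(\varepsilon)$.

Delete the terms of the matched pairs. For each matched $u$ in turn, replace every other term $h_{uw}$ by $I\otimes\operatorname{tr}_uh_{uw}$. The new instance has weight $O(1)$. It suffices to find good vector labels for it.

For each pair $\{u,w\}$, fix the cheapest pair of labels from $\mathcal N$. In the SDP solution, replace the name $w$ at $u$ and the name $u$ at $w$ by these two labels. Add up the vectors of equal labels.

The resulting solution has value $O(\sqrt\varepsilon)$ for the new instance. To see this, first let $u$ and $w$ both be unmatched. The cost can increase only when they name each other. They fail to do so with probability at least $\sqrt\varepsilon$, and then pay at least the cost of the cheapest pair. So their expected cost grows by a factor of at most $1+\varepsilon^{-1/2}$. If $u$ or $w$ is matched, the cost can increase only when a matched qubit fails to name its mate. This has probability at most $2\sqrt\varepsilon$.

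Write the new instance as a sum of constraints. Let $\mathbb E$ denote expectation in the local distributions. Discard the constraints with $\mathbb E|[Tx,x']|^2>\delta^{1000}$. Their weight is $O(\delta^2)$.

### 5.2 Rounding

For $f:\mathcal N\to\mathbb R$ put $z_v(f)=\sum_af(a)z_{va}$. Then
$$\|z_v(f)-z_{v'}(f')\|^2=\mathbb E\,(f(x)-f'(x'))^2.$$
For a frame $A$, let $b_A(x)\in\mathbb R^3$ be the Bloch vector of the coordinates $y$ of $x$. Its third component is $Z_A(x)=|y_0|^2-|y_1|^2$.

Step 2 below computes a truncated conformal barycenter [14]. We break ties with a small Gaussian perturbation, an idea used for 2SAT in [10].

ALGORITHM 1 (ROUNDING).
*Input: the vectors $z_{va}$, $a\in\mathcal N$.*
*Output: a point $x_v$ for every qubit.*

1. Choose independent standard Gaussian vectors $g,g_1,g_2$ and a uniformly random unit vector $\omega\in\mathbb R^3$. Put $\tilde{\mathbb E}_vf=\mathbb Ef(x)+\delta^{100}\langle g,z_v(f)\rangle$.
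2. Choose a frame $A_v$ that minimizes $\tilde{\mathbb E}_v\log\|A^{-1}x\|^2$.
3. For $i=1,2$, compute $U_i=\langle g_i,z_v(b_{A_v})\rangle\in\mathbb R^3$ componentwise. Let $Q_v$ be the rotation whose first two columns are the directions of $U_1$ and $U_1\times U_2$. If these are undefined, take $Q_v=I$.
4. Output the point $A_vy_v$, where $y_v$ has Bloch vector $Q_v\omega$.

ANALYSIS. Each $y_v$ is uniform given the frames, so Lemma 3.2(a) covers the slack constraints. Fix a remaining constraint $T$ from $v$ to $v'$. We show that with probability $1-O(\delta)$ it is slack or has $|[Tx_v,x_{v'}]|\le\delta$. Two events are needed, each of probability $1-O(\delta)$ over $g$.

*A uniform bound.* Consider the vectors $w=z_v(Z_A)-z_{v'}(Z_{A'})$ and $w=z_v(Z_A-f)$. Here $A,A'$ range over all frames, and $f$ over at most four fixed $\pm1$-valued functions, specified below. The first event is that all these vectors satisfy
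$$\delta^{100}|\langle g,w\rangle|\le\delta^{99}(\|w\|+\delta^{500}).\tag{5}$$
With probability $1-O(\delta)$, all the numbers $|\langle g,z_{va}\rangle|$ and $|\langle g,z_{v'a}\rangle|$ are at most $1/\delta$. Both sides of (5) are then $\mathrm{poly}(1/\delta)$-Lipschitz in the frames. So (5) follows from the Gaussian tail bound and a union bound over a net of $\mathrm{poly}(1/\delta)$ frames.

*No ties.* The second event is that every frame $A$ satisfies
$$|\tilde{\mathbb E}_vZ_A|\le\delta^{150}\quad\Longrightarrow\quad\mathbb E(1-Z_A^2)>\delta^{120}.\tag{6}$$
Call $A$ *degenerate* if $\mathbb E(1-Z_A^2)\le\delta^{120}$. If there are degenerate frames, fix one of them, $A_1$, independently of $g$. In its coordinates, the two caps of radius $R^{-4}/100$ around $e_0$ and $e_1$ contain all but $O(\delta^{120}R^8)=O(\delta^{104})$ of the probability.

For any frame $A$ we have $\operatorname{cond}(A^{-1}A_1)\le R^4$, so $Z_A$ varies by at most $1/25$ on each cap. Hence $Z_A$ has constant sign on the part of a cap where $|Z_A|\ge1/2$. If $A$ is degenerate, it follows that $\mathbb E|Z_A-f|=O(\delta^{104})$ for one of the four functions $f=\pm1,\ \pm\operatorname{sign}Z_{A_1}$.

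By (5), a violation of (6) then gives $|\tilde{\mathbb E}_vf|=O(\delta^{104})$. But $\tilde{\mathbb E}_vf$ is Gaussian with standard deviation $\delta^{100}$, so this has probability $O(\delta^4)$.

*The constraint is slack or balanced.* Assume both events, and suppose that $T$ is not slack. Put $A=A_v$ and $A'=A_{v'}$, rotated as in Section 3.2. Such rotations do not change the output when the directions in step 3 are defined. Write $Z=Z_A$ and $Z'=Z_{A'}$.

The derivative of $\log\|(AE_t)^{-1}x\|^2$ at $t=0$ is $2Z$. So Lemma 3.2(b) and minimality give
$$\tilde{\mathbb E}_vZ\ge0\ge\tilde{\mathbb E}_{v'}Z'.\tag{7}$$

Let $y,y'$ be the coordinates of the random labels $x,x'$. Since $T$ is not slack,
$$\beta:=|y_0y'_1-qy_1y'_0|\le|[Tx,x']|/\delta,\qquad\text{so}\qquad\mathbb E\beta^2\le\delta^{998}.$$
Put $\xi=(1-q^2)|y_1y'_0|^2\in[0,1]$. Then
$$Z-Z'=2\bigl(|y_0y'_1|^2-|y_1y'_0|^2\bigr)=-2\xi+O(\beta).$$
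Together with (5) and (7), this yields
$$0\le\tilde{\mathbb E}_vZ\le\tilde{\mathbb E}_vZ-\tilde{\mathbb E}_{v'}Z'\le-2\,\mathbb E\xi+2\delta^{99}\sqrt{\mathbb E\xi}+O(\delta^{499}).$$
Hence $\mathbb E\xi$ and $\tilde{\mathbb E}_vZ$ are both $O(\delta^{198})$.

By (6), $4\,\mathbb E|y_0y_1|^2=\mathbb E(1-Z^2)>\delta^{120}$. Also
$$|y_0y_1|\le|y_1y'_0|+|y_0y'_1|\le2|y_1y'_0|+\beta.$$
So $\mathbb E|y_1y'_0|^2=\Omega(\delta^{120})$, and therefore $1-q=O(\delta^{78})$. In particular $T$ is balanced. Since $d(y,y')\le\beta+1-q$, we also have
$$\mathbb E\|b_A(x)-b_{A'}(x')\|^2=O(\delta^{156}).\tag{8}$$

*The rotations agree.* By Lemma 3.2(c), $A$ is an interior minimizer. So $\tilde{\mathbb E}_vZ_{AU}=0$ for all $U\in SU(2)$. By (6), all eigenvalues of $\Sigma=\mathbb E\,b_Ab_A^{\mathsf T}$ are below $1-\delta^{120}$. Its trace is $1$, so its two largest eigenvalues are at least $1/3$ and $\delta^{120}/2$.

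The vectors $U_1,U_2$ are independent Gaussians with covariance $\Sigma$. The component of $U_1\times U_2$ along the last eigenvector is $\Omega(\delta^{60})$ times the determinant of a standard Gaussian $2\times2$ matrix. This determinant has bounded density. Let $U_i'$ be the corresponding vectors at $v'$. Using (8), with probability $1-O(\delta)$ we have
$$\|U_1\times U_2\|\ge\delta^{62},\qquad\|U_i\|\le1/\delta,\qquad\|U_i-U'_i\|\le\delta^{77}.$$
Then $\|Q_v-Q_{v'}\|=O(\delta^{14})$, and
$$|[Tx_v,x_{v'}]|\le\|A\|\|A'\|\,\sigma\,\bigl(d(y_v,y_{v'})+1-q\bigr)=O(\delta^{13}).$$
So the expected total cost is $O(\sqrt\delta)$.

*Running time.* We used minimality only through first derivatives, where an error of $\delta^{500}$ is harmless. When the numbers $|\langle g,z_{va}\rangle|$ are at most $1/\delta$, the objective in step 2 has first and second derivatives of size $\mathrm{poly}(1/\delta)$. Exhaustive search over a net of $\mathrm{poly}(1/\delta)$ frames therefore suffices. □

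This proves Theorem 2.3. Theorem 2.1 follows by Markov's inequality.

## 6. LOWER BOUND FOR PRODUCTS OF SMALL BLOCKS

We show that the exponent $\log(1/\delta)$ in Theorem 2.1 is necessary for outputs of this form. The example is the East model of kinetically constrained spins, whose slow relaxation is well known [2].

THEOREM 6.1. *For every $n=2^m\ge2$ there is an instance on $n$ qubits with weight $\Theta(n)$ and ground energy at most $n^{1-m}$, in which every product of states on blocks of at most $k$ qubits has energy at least $(6n)^{-2k-2}$.*

Here the relative ground energy is $O(\varepsilon)$ for $\varepsilon=2^{-m^2}$. For fixed $k$, block products have relative energy at least $2^{-O(\sqrt{\log(1/\varepsilon)})}$.

We use the following game on the sites $1,2,\dots$, which start empty. A token may be placed on site $j$, or removed from it, if $j=1$ or site $j-1$ holds a token.

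THEOREM 6.2 (CHUNG, DIACONIS AND GRAHAM [12]). *If at most $m$ tokens are present at any time, then site $2^m$ never receives a token.*

PROOF OF THEOREM 6.1. Put $s=1/n$. On qubit $j$ define the functionals $o_j=\langle1|$ and $\ell_j=\langle1|-s\langle0|$. Let $H=\sum_jB_j^\dagger B_j$, where
$$B_1=\ell_1,\qquad B_j=o_{j-1}\ell_j\quad(2\le j\le n),\qquad B_{n+1}=o_n.$$
The one-qubit terms are absorbed into adjacent two-qubit terms.

Let $\mathcal S$ be the family of subsets of $\{1,\dots,n\}$ reachable with at most $m$ tokens, and put $\psi=\sum_{S\in\mathcal S}s^{|S|}|S\rangle$. Then $\|\psi\|\ge1$, and $B_{n+1}\psi=0$ by Theorem 6.2.

For $j\le n$, the entries of $B_j\psi$ are $\psi(S\cup\{j\})-s\psi(S)$, where adding $j$ to $S$ is a legal move. Such an entry vanishes unless $S\in\mathcal S$ and $|S|=m$. So $\|B_j\psi\|^2\le n^ms^{2m+2}\le n^{-m}$, which bounds the ground energy.

Now let $\varphi$ be a block product, and suppose that all $\|B_j\varphi\|$ are at most $\zeta=(s/6)^{k+1}$. Put $a_j=\|\ell_j\varphi\|$ and $b_j=\|o_j\varphi\|$. Every vector $\varphi'$ satisfies
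$$s\|\varphi'\|\le2\bigl(\|\ell_j\varphi'\|+\|o_j\varphi'\|\bigr).\tag{9}$$
In particular, $a_j\le s/6$ implies $b_j\ge s/3$.

Split the chain into maximal runs of consecutive qubits from the same block. We claim that the $i$-th qubit $j$ of a run has $a_j\le(6/s)^i\zeta\le s/6$. This holds for $j=1$. If $j+1$ starts a new run, then $b_ja_{j+1}=\|B_{j+1}\varphi\|\le\zeta$, so $a_{j+1}\le3\zeta/s$. Otherwise, (9) with $\varphi'=\ell_{j+1}\varphi$ gives $sa_{j+1}\le4a_j+2\zeta$. The claim follows by induction.

Hence $\|B_{n+1}\varphi\|=b_n\ge s/3>\zeta$, a contradiction. □

REMARK 6.1. *Theorem 6.1 concerns the form of the output. It does not rule out polynomial loss for algorithms that output other states or only estimate the energy.*
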